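\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{fullpage}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\wrt}{\,\mathrm{d}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}

\title{The Highest Possible Elo Rating for Every Number of Players}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose $n$ players start with equal Elo ratings and play $k$ games, with all pairings and results chosen to push one rating as high as possible. Shah determined the best rating up to an additive constant for $n=2$. For general $n$ and the standard logistic system, his bounds differ by logarithmic factors. We determine the best rating up to an additive constant for all $n$ and $k$ at once, as the value of an explicit convex program. This holds for pot functions satisfying smoothness, slope, convexity and tail conditions, and the constant depends only on the pot function. The conditions cover the logistic function $1/(1+e^{-cz})$ with pot size $1$ and $0<c<2$, a range containing the parameters used in chess. For that system the formula describes the whole phase transition at $n\approx k^{1/3}$. It also shows that unlimited players achieve a multiple of $k^{1/3}$ minus $\frac1{3c}\log k$, up to $O(1)$, and that order $k^{2/3}$ players are necessary and sufficient to come within a constant of this. For an arbitrary pot function, we determine the best rating for all $n$ and $k$ up to an absolute constant factor.
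\end{abstract}

\section{Introduction}

In the rating system of Elo \cite{elo}, each game moves some points from one player to the other, and an expected win moves fewer points than a surprising one. Shah \cite{shah} asked how far a group of colluding players can exploit this rule: \textbf{if $n$ equally rated players may rig $k$ games among themselves, how high can one of them climb?}

The system is specified by a \emph{pot function}, that is, a non-decreasing $\sigma:\R\to[0,1]$ with $\sigma(z)+\sigma(-z)=1$. Write
\[q(z)=\sigma(-z).\]
A player who leads the opponent by $z$ points (possibly $z<0$) and wins takes $q(z)$ points from the opponent. In a draw, the player with lead $z\le0$ takes $q(z)-\frac12$ points. So in every game, a player with some lead $z$ receives an amount $u\in[0,q(z)]$. The standard choice is the logistic function $\sigma(z)=1/(1+e^{-cz})$. We have normalized the pot size $K$ to be $1$. In these units the chess parameters give $c=K\log(10)/400<0.24$ for $K\le40$.

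Let $R(n,k)$ be the highest rating reachable in at most $k$ games by $n$ players who all start at $0$, and let $R(\infty,k)=\sup_nR(n,k)$. The best bounds we know of in the literature are those of \cite[Theorem 1.1]{shah}. They are stated in terms of
\[f(x)=\int_0^x\frac{\wrt\tau}{q(\tau)}\in[0,\infty].\]
For two players, $R(2,k)=\frac12f^{-1}(2k)+O(1)$. For general $n$ the lower bound is $\Omega(\min(n,k^{1/3}))$. If $\sup_zzq(z)<\infty$, the upper bound is $O(nf^{-1}(k/n))$ for $n=o(k^{1/3})$ and $O(k^{1/3}f^{-1}(k)^{1/3})$ for $n=\Omega(k^{1/3})$. Shah asked whether the gap can be closed, and whether a single bound can pass smoothly through the transition at $n=k^{1/3}$. We answer both questions affirmatively. For the standard system, we obtain for every $n$ the additive precision that was known for $n=2$.

\subsection{Setting and results}

Put $b_j=j(j+1)/2$. For a non-decreasing convex function $\varphi:[0,\infty)\to[0,\infty]$ with $\varphi(0)=0$, define
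\begin{equation}\label{eq:V}
V_\varphi(n,k)=\sup\left\{\frac12\sum_{j=1}^{n-1}\mu_j\ :\ \mu_j\ge0,\quad\frac12\sum_{j=1}^{n-1}b_j\,\varphi(\mu_j)\le k\right\}.
\end{equation}
Taking $n=2$ and $\varphi=f$ recovers Shah's expression $\frac12f^{-1}(2k)$. For larger $n$, the choice $\varphi=f$ is accurate enough to find the order of magnitude. For additive accuracy, we must measure the distance between two players halfway through the transfer of points, rather than before it. If $\sigma$ is Lipschitz with constant less than $1$, then for each $g\in\R$ there is a unique number $s(g)$ with
\[s(g)=q(g-s(g)).\]
This is the amount transferred by a win which takes the winner's lead from $g-s(g)$ to $g+s(g)$. Its reciprocal $w(g)=1/s(g)$ is the number of games spent per point.

\begin{definition}
A pot function is \textbf{regular} if
\begin{enumerate}
\item[(R1)] $\sigma$ is twice continuously differentiable and $0<\sigma'\le L$ for some $L<\frac12$;
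\item[(R2)] $w$ is convex;
\item[(R3)] for some $p\in[0,1]$, we have $w''(g)=O(g^pw'(g))$ as $g\to\infty$ and $\int_0^\infty g^ps(g)\wrt g<\infty$.
\end{enumerate}
\end{definition}

Table \ref{tab:regular} lists examples. For regular $\sigma$, the function $s$ is decreasing and integrable on $[0,\infty)$, so $gs(g)$ attains its maximum $M$ at some $g_*>0$. The line $g/M$ is then tangent to $w$ at $g_*$. Define
\begin{equation}\label{eq:psi}
\psi(g)=\begin{cases}g/M&0\le g\le g_*,\\ w(g)&g\ge g_*,\end{cases}
\qquad\qquad F(x)=\int_0^x\psi(g)\wrt g.
\end{equation}
The function $\psi$ is a convex, continuously differentiable, increasing bijection of $[0,\infty)$, and $g/M\le\psi(g)\le w(g)$.

\begin{theorem}\label{thm:main}
Let $n\ge2$ and $k\ge1$ be integers.
\begin{enumerate}
\item[(a)] If $\sigma$ is regular, then there is a constant $C$, depending only on $\sigma$, such that
\[\bigl|R(n,k)-V_F(n,k)\bigr|\le C.\]
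\item[(b)] There are absolute constants $C_1,C_2>0$ such that for every pot function,
\[C_1\le\frac{R(n,k)}{V_f(n,k)+\min(n,k^{1/3})}\le C_2.\]
\end{enumerate}
\end{theorem}
\begin{proof}
Part (a) combines Theorems \ref{thm:lower} and \ref{thm:upper}. Part (b) combines Theorems \ref{thm:lower_all} and \ref{thm:upper_all}.
\end{proof}

The program defining $V_F$ is solved by $\mu_j=\psi^{-1}(\theta/b_j)$, where the single number $\theta$ is chosen to make the constraint tight. This formula applies below, at and above the phase transition. For the standard system it simplifies on either side.

\begin{corollary}\label{cor:logistic}
Let $\sigma(z)=1/(1+e^{-cz})$ with $0<c<2$, and let $I=\int_0^\infty\psi(g)^{-1/2}\wrt g$. The following hold for $n\ge2$, with implied constants depending only on $c$.
\begin{enumerate}
\item[(a)] If $n\le k^{1/3}$, then
\[R(n,k)=\frac n{2c}\log\frac{4e^2ck}{n^3}-\frac1{2c}\log\frac kn+O\left(1+\frac{n^4}k\log\frac{2k}{n^3}\right).\]
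\item[(b)] If $k^{1/2}\le n\le\infty$, then
\[R(n,k)=\left(\frac{3I^2k}2\right)^{1/3}-\frac M{4n}\left(\frac{12k}I\right)^{2/3}-\frac{\log k}{3c}+O(1).\]
\end{enumerate}
In particular, $R(\infty,k)-R(n,k)$ stays bounded as $k\to\infty$ if and only if $n=\Omega(k^{2/3})$.
\end{corollary}

Theorem \ref{thm:main}(b) also identifies exactly which systems obey a cube-root law.

\begin{corollary}\label{cor:tails}
Let $\sigma$ be any pot function. If $\int_0^\infty\sqrt{\sigma(-z)}\wrt z<\infty$, then $R(\infty,k)=\Theta(k^{1/3})$. Otherwise $R(\infty,k)/k^{1/3}\to\infty$.
\end{corollary}

\begin{table}[ht]\centering
\begin{tabular}{@{}llll@{}}
\toprule
Family&$\sigma(z)$&Regular for&$p$\\
\midrule
Logistic&$\frac1{1+e^{-cz}}$&$0<c<2$&$0$\\[1ex]
Gaussian&$\frac12+\frac12\operatorname{erf}(cz/\sqrt2)$&$0<c<\sqrt{\pi/2}$&$1$\\[1ex]
Algebraic, $\rho>1$&$\frac12+\frac12\frac{cz}{(1+|cz|^\rho)^{1/\rho}}$&$0<c\le1-1/\rho$&$0$\\
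\bottomrule
\end{tabular}
\caption{Three families considered in \cite{shah}, with parameter ranges in which Theorem \ref{thm:main}(a) applies.}
\label{tab:regular}
\end{table}

The rest of the paper is arranged as follows.
\begin{enumerate}
\item[] Section \ref{sec:ladder} sets up coordinates and describes the continuous motion behind (\ref{eq:V}).
\item[] Section \ref{sec:lower} imitates this motion with actual games.
\item[] Section \ref{sec:upper} bounds every strategy by means of a potential function.
\item[] Section \ref{sec:examples} verifies the table and proves the corollaries.
\item[] Section \ref{sec:dis} discusses what remains open.
\end{enumerate}

Several ingredients come from earlier work. Both of Shah's bounds for general $n$ track the sum of the squared ratings, as we do. The first arXiv version of \cite{shah} also lines the players up and lets neighbors play when their gap is small. In the maximum overhang problem, Paterson, Peres, Thorup, Winkler and Zwick \cite{overhang} compare an arbitrary sequence of moves with a more spread-out one. Lemma \ref{lem:envelope} follows that idea, using the classical descriptions of majorization \cite{majorization}. The coordinates $\lambda_j$ below are rescaled Helmert contrasts from statistics, and the lattice dynamics in Lemma \ref{lem:build} are a form of chip-firing on a line \cite{chips}.

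\section{The continuous strategy}\label{sec:ladder}

Sums over $j$ run from $1$ to $n-1$ unless otherwise indicated. We set $b_0=0$ and often use $\sum_{j>i}1/b_j\le2/(i+1)$. Constants written as $C$ or $O(\cdot)$ depend only on $\sigma$ and may change from line to line.

A \textbf{profile} is a vector $S=(S_0,\dots,S_n)$ with $S_0=S_n=0$. It lists the partial sums of the ratings $x_j=S_j-S_{j-1}$. Its \textbf{gaps} and \textbf{energy} are
\[\gamma_j(S)=x_j-x_{j+1}=2S_j-S_{j-1}-S_{j+1},\qquad E(S)=\frac12\sum_{j=1}^nx_j^2.\]
The ratings are in non-increasing order exactly when $S$ is concave. A win by player $j$ over player $j+1$ raises $S_j$ by $q(\gamma_j(S))$ and changes no other entry. Summation by parts gives
\begin{equation}\label{eq:energy}
E(S+\Delta)-E(S)=\sum_j\Delta_j\,\gamma_j(S+\Delta/2)
\end{equation}
for any two profiles. We also use the linear coordinates
\[\lambda_j(S)=2\left(\frac{S_j}j-\frac{S_{j+1}}{j+1}\right),\qquad1\le j\le n-1,\]
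which are non-negative when $S$ is concave. With $\lambda_0=0$, they satisfy
\begin{equation}\label{eq:helmert}
S_j=\frac j2\sum_{l=j}^{n-1}\lambda_l,\qquad
\gamma_j=\frac{j+1}2\lambda_j-\frac{j-1}2\lambda_{j-1},\qquad
E=\frac14\sum_jb_j\lambda_j^2.
\end{equation}
The first two identities are immediate. In the third, both sides vanish at $S=0$ and have derivative $\gamma_j$ with respect to $S_j$.

Since $b_j$ increases, we may restrict (\ref{eq:V}) to \textbf{targets} $\mu_1\ge\dots\ge\mu_{n-1}\ge0$. Given targets and $\lambda\ge0$, let $P(\lambda)$ be the profile with coordinates $\lambda_j=\min(\lambda,\mu_j)$, and let $i(\lambda)=\#\{j:\mu_j>\lambda\}$. By (\ref{eq:helmert}), writing $i=i(\lambda)$ and taking right derivatives,
\begin{equation}\label{eq:path}
\gamma_j(P(\lambda))=\lambda\ \text{ and }\ P_j'(\lambda)=\frac{j(i+1-j)}2\quad\text{for }j\le i,\qquad P_j'(\lambda)=0\quad\text{for }j>i.
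\end{equation}
In words, the first $i+1$ players form an evenly spaced \textbf{ladder} which stretches about its center. When the spacing reaches $\mu_i$, the last of them stops playing. The first player finishes with rating $P_1(\mu_1)=\frac12\sum_j\mu_j$. Since $\sum_jP_j'=\frac12\sum_{j\le i}b_j$, every measurable $v\ge0$ satisfies
\begin{equation}\label{eq:cost}
\int_0^{\mu_1}v(\lambda)\sum_jP_j'(\lambda)\wrt\lambda=\frac12\sum_jb_j\int_0^{\mu_j}v(\lambda)\wrt\lambda.
\end{equation}
So the constraint in (\ref{eq:V}) counts the games used by this motion, if moving one point across a gap $\lambda$ costs $\varphi'(\lambda)$ games.

For the rest of this section, $\sigma$ is regular. Put $\Lambda(g)=(2+g)^p$.

\begin{lemma}\label{lem:regular}
With $\ell=L/(1-L)<1$, we have $-\ell\le s'<0$, and hence $0<w'\le w^2$. For $g\ge-1$,
\[w''\le C\Lambda w',\qquad w'\le C\Lambda w,\qquad\Lambda^2\le Cw,\qquad w''\le Cw^2.\]
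For each $B\ge0$ there is $C_B$ such that $q(\lambda+Bs(\lambda))\ge s(\lambda)/C_B$ for all $\lambda\ge0$.
\end{lemma}
\begin{proof}
Differentiating $s=\sigma(s-g)$ gives $s'=-\sigma'/(1-\sigma')$. The first displayed bound follows from (R3) and continuity, and integrating it gives the second. For $g>0$, monotonicity gives $g^{p+1}s(g)\le(p+1)\int_0^gt^ps(t)\wrt t\le C$. As $2p\le p+1$, the third bound follows. The fourth is a consequence of the first three.

For the last claim, note that $q(z)=s(z+q(z))$ for all $z$, and that $q(z)\le s(\lambda)$ for $z\ge\lambda$. Thus $q(\lambda+Bs(\lambda))\ge s(\lambda+(B+1)s(\lambda))$. By the second bound, $\log w$ increases between $\lambda$ and $\lambda+(B+1)s(\lambda)$ by at most $C(B+1)s(\lambda)\Lambda(\lambda+B+1)$. By the third, this is bounded in $\lambda$.
\end{proof}

For real $k>0$, define the \textbf{optimal targets} and $\theta=\theta(n,k)$ by
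\[\mu_j=\psi^{-1}(\theta/b_j),\qquad\frac12\sum_jb_jF(\mu_j)=k.\]
The number $\theta$ is continuous and increasing in $k$. Since $\mu_j$ maximizes $\theta\lambda-b_jF(\lambda)$ over $\lambda\ge0$, we have
\begin{equation}\label{eq:dual}
V_F(n,k)=\frac12\sum_j\mu_j,\qquad V_F(n,\tilde k)\le V_F(n,k)+\frac{\tilde k-k}{\theta(n,k)}\quad\text{for all }\tilde k>0.
\end{equation}
Thus $\theta$ is the marginal number of games per rating point. To prove Theorem \ref{thm:main}(a), we must count games with error $O(\theta)$. Write $m=i(g_*)$ for the number of optimal targets exceeding $g_*$.

\begin{lemma}\label{lem:targets}
Let $k\ge1$. Then $\theta\ge M^{-1/2}$, and $b_{i(\lambda)}\le\theta s(\lambda)$ for $\lambda\ge g_*$. In particular, $m\le b_m\le\theta$. Moreover,
\[\sum_j\min(j,m)\,\mu_j\le C\theta.\]
\end{lemma}
\begin{proof}
We have $\mu_j\le M\theta/b_j$, so $b_jF(\mu_j)\le\theta\mu_j\le M\theta^2/b_j$. Summing gives $k\le M\theta^2$. If $\mu_i>\lambda\ge g_*$, then $\theta/b_i\ge w(\lambda)$, which is the second claim. Finally,
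\[\sum_j\min(j,m)\mu_j=g_*b_m+\int_{g_*}^\infty b_{i(\lambda)}\wrt\lambda+m\sum_{j>m}\mu_j\le\theta\left(g_*+\int_{g_*}^\infty s(\lambda)\wrt\lambda+2M\right).\qedhere\]
\end{proof}

\section{Lower bound for general $n$}\label{sec:lower}

We give two ways of following the path $P$. The first works for every pot function and loses a constant factor: \textbf{let $\lambda$ increase, and whenever $P_j(\lambda)$ is about to overtake $S_j$, have player $j$ beat player $j+1$.}

\begin{theorem}\label{thm:lower_all}
There is an absolute constant $C_1>0$ such that $R(n,k)\ge C_1\bigl(V_f(n,k)+\min(n,k^{1/3})\bigr)$ for every pot function.
\end{theorem}
\begin{proof}
By \cite[Theorem 3.1]{shah}, $R(n,k)$ is at least an absolute constant times $\min(n,k^{1/3})$ for every pot function. It therefore suffices to prove $R(n,k)\ge V_f(n,k)/4$.

Take targets with $f(\mu_1)<\infty$. The strategy keeps $S\ge P(\lambda)$, and plays at $j$ when $S_j=P_j(\lambda)$ and $j\le i(\lambda)$. At that moment $\gamma_j(S)\le\lambda$, so $S_j$ rises by at least $q(\lambda)>0$. If the next game at $j$ occurs at $\tilde\lambda$, then $\int_\lambda^{\tilde\lambda}P_j'/q\ge1$. By (\ref{eq:cost}), the strategy reaches rating $\frac12\sum_j\mu_j$ within $n-1+\frac12\sum_jb_jf(\mu_j)$ games.

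Now take targets that are feasible for $V_f(n,k)$. Apply the strategy to the first $n'=\min(n,\lfloor k/2\rfloor+1)$ players, with targets $\mu_j/2$ for $j<n'$. By convexity of $f$, it uses at most $k$ games. If $n'<n$, then $f(x)\ge2x$ gives $\frac12\sum_{j\ge n'}\mu_j\le k/(2b_{n'})\le1$. Hence $R(n,k)\ge(V_f(n,k)-1)/2$. Together with $R(n,k)\ge\frac12$, this proves the claim.
\end{proof}

The second strategy wastes only $O(\theta)$ games. For the rest of this section, $\sigma$ is regular, $k\ge1$ is real, and $P$ is built from the optimal targets. We work in a more permissive game on profiles. A \textbf{move} at $j$ raises $S_j$ by any amount in $[0,q(\gamma_j(S))]$, and is \textbf{full} if it uses the largest amount. In addition, $S$ may be replaced at no cost by any profile lying below its least concave majorant.

\begin{lemma}\label{lem:moves}
\begin{enumerate}
\item[(a)] If $S$ can be reached from $0$ with $N$ moves, then $R(n,N)\ge S_1$.
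\item[(b)] Let $\lambda\ge0$, and let $Q$ be a profile with $\gamma_j(Q)\le\lambda$. Suppose $-Bs(\lambda)\le S_l-Q_l\le0$ for $l=j-1,j,j+1$. Then $S_j$ can be raised to $Q_j$ in a number of moves bounded in terms of $B$ and $\sigma$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), we keep the profile $T$ of the sorted actual ratings above $S$. Since $T$ is concave, the free replacements preserve $T\ge S$. Answer a move at $j$ by letting the $j$th ranked player beat the next one. By (R1), the expression $S_j+q(2S_j-S_{j-1}-S_{j+1})$ is non-decreasing in all three variables, so $T\ge S$ persists. Sorting again can only increase $T$.

For (b), the gap $\gamma_j(S)$ is at most $\lambda+2Bs(\lambda)$ as long as $S_j\le Q_j$. By Lemma \ref{lem:regular}, each full move gains at least $s(\lambda)/C_{2B}$.
\end{proof}

We call the operation in (b) a \textbf{top-up}. The strategy has two stages. The first builds a ladder of spacing $g_*$, which is the spacing at which a game adds the most energy.

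\begin{lemma}\label{lem:build}
The profile $P(g_*)$ can be reached from $0$ in at most $\frac12\sum_jb_jF(\min(g_*,\mu_j))+C\theta$ moves.
\end{lemma}
\begin{proof}
Write $s=s(g_*)$. For $0\le\tau\le n-1$, let $Q(\tau)$ be the profile with gaps $\gamma_j=g_*\min(1,(\tau-j+1)_+)$. We claim that $P(g_*)=Q(\tau_*)$ for some $\tau_*\in[m,m+1]$. By (\ref{eq:helmert}), $j\gamma_j=b_j\lambda_j-b_{j-1}\lambda_{j-1}$. For $P(g_*)$ we have $\lambda_j=g_*$ when $j\le m$ and $b_j\lambda_j=M\theta$ when $j>m$. If $m<n-1$, we also have $b_mg_*\le M\theta\le b_{m+1}g_*$. This proves the claim.

Call $(J-1,J]$ the $J$th period. During it, $Q_j(\tau)$ is affine in $j$ for $J\le j\le n$, and
\[Q_j'(\tau)=g_*\frac{\min(j,J)\,(n-\max(j,J))}n\in(0,g_*J]\qquad(1\le j\le n-1).\]
Let $\tau$ run from $0$ to $\tau_*$. During the $J$th period we maintain the following state. For $j\le J$, the entry $S_j$ is the largest element of the lattice
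\[-g_*j^2/2+s\Z\]
not exceeding $Q_j(\tau)$. For $J\le j\le n$, the profile $S$ is affine, which can be arranged at no cost. Then $D=S-Q(\tau)$ has all its entries in $(-s,0]$.

At the start of the period, we put $S_J$ on its lattice by a top-up followed by a free decrease. Afterwards, whenever some $D_j$ with $j\le J$ reaches $-s$, we raise $S_j$ by $s$. Simultaneous events are handled in increasing order of $j$. For $j=J$ we use a top-up, and this occurs at most $1+g_*J/s$ times in the period. All top-ups together therefore cost $O((m+1)^2)=O(\theta)$ moves.

For $j<J$, one move is enough. Indeed, $D_j=-s$, $D_{j-1}>-s$ and $D_{j+1}\ge-s$, so $\gamma_j(S)<\gamma_j(Q)=g_*$. The three entries lie on their lattices, so $\gamma_j(S)\in g_*+s\Z$. Hence $\gamma_j(S)\le g_*-s$ and $q(\gamma_j(S))\ge s$.

These single moves occur at $j$ only when $\tau>j$, so there are at most $1+(Q_j(\tau_*)-Q_j(j))/s$ of them. On the other hand, (\ref{eq:energy}) gives
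\[E(Q(\tau_*))=\int_0^{\tau_*}\sum_j\gamma_j(Q)\,Q_j'\wrt\tau\ge g_*\sum_{j<\tau_*}\bigl(Q_j(\tau_*)-Q_j(j)\bigr).\]
Since $g_*s=M$, the number of single moves is at most $m+E(P(g_*))/M$. Finally, $F(x)=x^2/(2M)$ on $[0,g_*]$, so (\ref{eq:helmert}) gives $E(P(g_*))/M=\frac12\sum_jb_jF(\min(g_*,\mu_j))$.
\end{proof}

The second stage stretches the ladder. The ideal transfer $s(\lambda)$ now varies, so there is no fixed lattice to round to. Instead we correct errors by relays: \textbf{find a player with too many points and an earlier player with too few, and pass points from one to the other through everyone in between.} The next lemma shows that the games wasted in a relay are paid for by a drop in the energy of the error.

Put $A=2/(1-2L)$. A profile $D$ is \textbf{settled at $\lambda$} if $D\le0$ and $|D_j-D_{j-1}|\le As(\lambda)$ for $1\le j\le n$. For a sufficiently large constant $C_0$, define
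\[W(\lambda)=C_0\Lambda(\lambda)w(\lambda),\qquad H_\lambda(D)=w(\lambda)\sum_jD_j-W(\lambda)E(D).\]

\begin{lemma}\label{lem:relay}
Let $\lambda\ge g_*$. Suppose $D=S-Q\le0$, and $\gamma_j(Q)=\lambda$ wherever $D_j<0$. Then moves at indices with $D_j<0$ can turn $D$ into a profile $\tilde D$ that is settled at $\lambda$, using at most $H_\lambda(\tilde D)-H_\lambda(D)$ moves.
\end{lemma}
\begin{proof}
Write $s=s(\lambda)$ and $e_j=D_j-D_{j-1}$, and suppose $D$ is not settled.

\textbf{Choosing a relay.} There are indices $l<r$ with
\begin{equation}\label{eq:ends}
e_r-e_l>As\qquad\text{and}\qquad D_j<-As\quad\text{for }l\le j<r.
\end{equation}
To see this, first suppose some $e_r>As$. Then $D_{r-1}<-As$, so there is a largest $l<r$ with $e_l\le0$, and $D$ increases from $l$ to $r$. Otherwise some $e_l<-As$. Then $D_l<-As$, so there is a smallest $r>l$ with $e_r\ge0$, and $D$ decreases from $l$ to $r-1$.

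Make full moves at $r-1,r-2,\dots,l$, in that order. These preserve $D\le0$. Indeed, just before the move at $j$ we have $\gamma_j(S)\ge\lambda-2|D_j|$, so the amount moved is at most $q(\lambda)+2L|D_j|\le s+2L|D_j|\le|D_j|$.

\textbf{The energy drops.} Let $u_j$ be the amount moved at $j$, and set $u_r=0$. Let $g_j$ be the gap at $j$ just before that move, plus $u_j$. With the $e_j$ taken before the relay,
\[u_j=s(g_j),\qquad g_j-\lambda=e_j-e_{j+1}+u_j-u_{j+1}.\]
Put $\delta_j=(s-u_j)(g_j-\lambda)$. Since $s(\cdot)$ is decreasing and $1$-Lipschitz, $\delta_j\ge(s-u_j)^2$. In the following sums, $l\le j<r$. By (\ref{eq:energy}) and telescoping, the relay changes $E(D)$ by
\[\Delta E=\sum u_j(g_j-\lambda)=s(e_l-e_r+u_l)-\sum\delta_j.\]
Now $su_l\le\frac32s^2+\frac12(u_l-s)^2\le\frac32s^2+\frac12\delta_l$. Using (\ref{eq:ends}) and $A\ge2$, we obtain
\begin{equation}\label{eq:drop}
\Delta E\le-\frac{s^2}2-\frac12\sum\delta_j.
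\end{equation}
Since $E\ge0$, a settled profile is reached after finitely many relays.

\textbf{Counting moves.} We claim that for every real $g$,
\begin{equation}\label{eq:bregman}
w(g)-w(\lambda)-w'(\lambda)(g-\lambda)\le C\Lambda(\lambda)\,(w(g)-w(\lambda))(g-\lambda).
\end{equation}
By convexity, the left side is at most $(w'(g)-w'(\lambda))(g-\lambda)$. For $|g-\lambda|\le1$, the claim follows from $w''\le C\Lambda w'$. For $g>\lambda+1$, the left side is at most $w(g)-w(\lambda)$, which suffices. For $g<\lambda-1$, it is at most $w'(\lambda)(\lambda-g)$. In that case, use
\[w'(\lambda)\le w'(\lambda-1)+C\Lambda(\lambda)(w(\lambda)-w(\lambda-1)),\qquad w'(\lambda-1)\le w(\lambda)-w(\lambda-1)\le w(\lambda)-w(g).\]

Apply (\ref{eq:bregman}) at $g=g_j$ and multiply by $u_j$. Since $u_jw(g_j)=1$ and $u_j(w(g_j)-w(\lambda))=w(\lambda)(s-u_j)$, we get
\[1\le w(\lambda)u_j+w'(\lambda)u_j(g_j-\lambda)+C\Lambda(\lambda)w(\lambda)\delta_j.\]
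Sum over the relay. The middle terms add up to $w'(\lambda)\Delta E\le0$. By (\ref{eq:drop}), if $C_0$ is large enough, the relay has at most $w(\lambda)\sum u_j-W(\lambda)\Delta E$ moves. This is exactly the increase in $H_\lambda(D)$.
\end{proof}

\begin{lemma}\label{lem:stretch}
The profile $P(\mu_1)$ can be reached from $P(g_*)$ in at most $\frac12\sum_{j\le m}b_j(F(\mu_j)-F(g_*))+C\theta$ moves.
\end{lemma}
\begin{proof}
If $m=0$, the two profiles are equal. Otherwise choose a finite grid in $[g_*,\mu_1]$ that contains $g_*$ and the distinct numbers $\mu_1,\dots,\mu_m$, and has mesh at most $s(\mu_1)/m$. Let $\lambda$ increase from $g_*$ to $\mu_1$, and put $D=S-P(\lambda)$. We move only at grid points. On leaving a grid point $\lambda$, the profile $D$ will be settled at $\lambda$ and will vanish at all $j>i(\lambda)$. This holds initially, when $D=0$.

On arrival at the next grid point, the hypotheses of Lemma \ref{lem:relay} hold by (\ref{eq:path}), and we settle $D$. If this grid point is some $\mu_i$, we must also make $D_i=0$. As $D_{i+1}=0$, we have $|D_i|,|D_{i-1}|\le2As(\lambda)$, so a top-up at $i$ takes $O(1)$ moves. It changes $E(D)$ by $O(s(\lambda)^2)$, and hence lowers $H_\lambda(D)$ by at most $C\Lambda(\lambda)s(\lambda)=O(1)$. We then settle $D$ again, which leaves $D_i=0$. Altogether, the number of moves is at most $O(m)$ plus the total change of $H_\lambda(D)$ at grid points.

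Between grid points, $S$ is fixed and $i=i(\lambda)\ge1$ is constant. By (\ref{eq:path}) and the choice of mesh, each increment of $D$ changes by at most $s(\mu_1)$. Also, the value of $s$ at the previous grid point is at most $2s(\lambda)$. So the increments of $D$ are $O(s(\lambda))$, and since $D_j=0$ for $j>i$,
\[\sum_j|D_j|\le Ci^2s(\lambda),\qquad E(D)\le Ci\,s(\lambda)^2.\]
Because $\gamma_j(P')=1$ for $j\le i$, summation by parts gives $\frac{\mathrm d}{\mathrm d\lambda}E(D)=-\sum_jD_j$. Lemma \ref{lem:regular} gives $w'+W\le C\Lambda w$ and $W'\le C\Lambda w^2$. Therefore
\[-\frac{\mathrm d}{\mathrm d\lambda}H_\lambda(D)=w\sum_jP_j'-(w'+W)\sum_jD_j+W'E(D)\le w\sum_jP_j'+C\Lambda i^2.\]
At both ends of the process $D=0$, so $H_\lambda(D)=0$. The total change at grid points thus equals the total decrease between them. By Lemma \ref{lem:targets}, $i^2\le2\theta s(\lambda)$. Hence the number of moves is at most
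\[\int_{g_*}^{\mu_1}w\sum_jP_j'\wrt\lambda+C\theta\int_{g_*}^\infty\Lambda s\wrt\lambda+O(m).\]
The first term is given by (\ref{eq:cost}). The others are $O(\theta)$ by (R3) and Lemma \ref{lem:targets}.
\end{proof}

\begin{theorem}\label{thm:lower}
If $\sigma$ is regular, then $R(n,k)\ge V_F(n,k)-C$ for all integers $n\ge2$ and $k\ge1$.
\end{theorem}
\begin{proof}
By Lemmas \ref{lem:moves}, \ref{lem:build} and \ref{lem:stretch}, there is a constant $C'$ such that for every real $k'\ge1$, the rating $V_F(n,k')$ can be reached within $k'+C'\theta(n,k')$ games. Since $F(\mu_1)\le2k'$, we have $\theta(n,k')\le\psi(F^{-1}(2k'))$ for every $n$. So if $k$ exceeds a suitable constant $k_0$, continuity gives $k'\in[1,k]$ with $k'+C'\theta(n,k')=k$. By (\ref{eq:dual}),
\[R(n,k)\ge V_F(n,k')\ge V_F(n,k)-C'.\]
If $k\le k_0$, then $V_F(n,k)\le M\theta(n,k)=O(1)$ and the claim is trivial.
\end{proof}

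\section{Upper bound for general $n$}\label{sec:upper}

An arbitrary strategy may use upsets, draws, and games between players far apart in rank. We handle all of these at once by replacing the sequence of games with an increasing sequence of concave profiles. We then show that a potential modeled on the constraint in (\ref{eq:V}) grows slowly along this sequence.

\begin{lemma}\label{lem:envelope}
Fix any pot function and any sequence of $k$ games. There are concave profiles $0=Y^0,Y^1,\dots,Y^k$ such that $Y^k_1$ is at least every rating that occurs, and the following holds. Suppose that in game $t$ a player with lead $z$ receives $u$ points. Put $h=z+2u$, $Y=Y^{t-1}$ and $\Delta=Y^t-Y^{t-1}$. Then either $\Delta=0$, or there is $d$ with $0<d\le(h-|z|)/2\le u$ such that
\begin{enumerate}
\item[(i)] $0\le\Delta_j\le d$ for all $j$;
\item[(ii)] $E(Y+\Delta)-E(Y)\le d(h-d)$;
\item[(iii)] if $\Delta_j>0$, then $\gamma_j(Y)\le h$, $\gamma_j(Y+\Delta)\le h$ and $\gamma_j(Y+\Delta/2)\le h-d$.
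\end{enumerate}
\end{lemma}
\begin{proof}
To a vector $x_1\ge\dots\ge x_n$ with sum zero and profile $S$, associate the function
\[U_x(\xi)=\sum_{j=1}^n(x_j-\xi)_+=\max_{0\le j\le n}(S_j-j\xi).\]
The maximum is attained at $j$ exactly when $\xi\in[x_{j+1},x_j]$, where $x_0=\infty$ and $x_{n+1}=-\infty$. The functions $U_x$ are precisely the convex piecewise linear functions with integer slopes that equal $-n\xi$ near $-\infty$ and $0$ near $+\infty$. The entries of $x$ are the breakpoints, counted with multiplicity. This class is closed under pointwise maxima. Let $x^t$ be the sorted ratings after game $t$, define $y^t$ by
\[U_{y^t}=\max(U_{x^0},\dots,U_{x^t}),\]
and let $Y^t$ be its profile. Then $y^k_1\ge x^t_1$ for all $t$.

Consider game $t$, and write $y=y^{t-1}$ and $\tilde y=y^t$. The game preserves the sum of the two ratings involved. If it does not increase their distance, then $U_{x^t}\le U_{x^{t-1}}$ by convexity, and $\Delta=0$. Otherwise $h>|z|$, and each player moves outward by $a=(h-|z|)/2$, up to exchanging their names. They end at ratings $\alpha<\beta$ with $\beta-\alpha=h$, and
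\[U_{x^t}(\xi)-U_{x^{t-1}}(\xi)=\min(a,\xi-\alpha,\beta-\xi)_+.\]
As $U_y\ge U_{x^{t-1}}$, the difference $Z=U_{\tilde y}-U_y$ lies between $0$ and this function. Let $d=\max Z\le a$. If $d=0$ then $\Delta=0$, so assume $d>0$. The maximum is attained at some $\xi_0\in[\alpha+d,\beta-d]$. For any vector with sum zero, $\int(U_x-U_0)=\frac12\sum_{j=1}^nx_j^2$. Hence the energy increases by
\[\int Z\le\int\min(d,\xi-\alpha,\beta-\xi)_+\wrt\xi=d(h-d),\]
which is (ii).

Let $I_j=[y_{j+1},y_j]$ and $\tilde I_j=[\tilde y_{j+1},\tilde y_j]$. The formula for $U$ as a maximum gives
\begin{equation}\label{eq:sandwich}
Z\ge\Delta_j\ \text{ on }I_j,\qquad Z\le\Delta_j\ \text{ on }\tilde I_j.
\end{equation}
This proves (i). Choose $j_0$ with $\xi_0\in\tilde I_{j_0}$. Then $\Delta_{j_0}=d$ by (\ref{eq:sandwich}). It follows that $U_y(\xi_0)=Y_{j_0}-j_0\xi_0$, so $\xi_0\in I_{j_0}$ as well.

Now suppose $\Delta_j>0$. By (\ref{eq:sandwich}), $I_j\subseteq[\alpha+\Delta_j,\beta-\Delta_j]$. Since $Z$ vanishes outside $[\alpha,\beta]$, the vectors $y$ and $\tilde y$ have the same entries outside this interval. Hence $\tilde I_j\subseteq[\alpha,\beta]$, and both gaps are at most $h$. If $j=j_0$, their average is at most $\frac12((h-2d)+h)=h-d$. If $j\ne j_0$, then both intervals lie in $[\xi_0,\beta]$ or both lie in $[\alpha,\xi_0]$, so each has length at most $h-d$. This proves (iii).
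\end{proof}

\begin{definition}
Let $\psi_1\ge\dots\ge\psi_{n-1}$ be continuous, increasing, convex functions on $[0,\infty)$, and let $F_j(x)=\int_0^x\psi_j$. For a concave profile $S$, set
\[\Phi(S)=\frac12\sum_jb_jF_j(\lambda_j(S)).\]
\end{definition}

Write $T_j(\nu;g)=\psi_j(\nu)+\psi_j'(\nu)(g-\nu)$ for the tangent to $\psi_j$ at $\nu$, using right derivatives. The key property of $\Phi$ is that its derivative in $S_j$ is controlled by the $j$th gap alone.

\begin{lemma}\label{lem:gradient}
For every concave profile,
\[\frac{\partial\Phi}{\partial S_j}\le T_j(\lambda_j;\gamma_j)\le\psi_j(\gamma_j).\]
\end{lemma}
\begin{proof}
Only $\lambda_j$ and $\lambda_{j-1}$ depend on $S_j$, and
\[\frac{\partial\Phi}{\partial S_j}=\frac{j+1}2\psi_j(\lambda_j)-\frac{j-1}2\psi_{j-1}(\lambda_{j-1}),\]
where the last term is absent for $j=1$. Substitute $\psi_{j-1}(\lambda_{j-1})\ge\psi_j(\lambda_{j-1})\ge T_j(\lambda_j;\lambda_{j-1})$ and use the formula for $\gamma_j$ in (\ref{eq:helmert}). This gives the first inequality. The second is convexity.
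\end{proof}

For the sharp bound, we need to evaluate the gaps at the midpoint of each step. Integrating $\psi_j(\gamma_j)$ along the step does not achieve this, because Jensen's inequality points the wrong way. The tangent bound does, because $\lambda_j$ moves by only $O(1/j)$ in one step.

\begin{lemma}\label{lem:step}
Let $\sigma$ be regular. Take $\psi_j=\psi$ for $j\le m$ and $\psi_j(g)=g/M$ for $j>m$. Then each step in Lemma \ref{lem:envelope} satisfies
\[\Phi(Y+\Delta)-\Phi(Y)\le1+C\sum_{j\le m}\frac{\Delta_j}j.\]
\end{lemma}
\begin{proof}
Assume $\Delta\ne0$. The map $z\mapsto z+2q(z)$ is increasing and $z\le h-2d$, so
\[h\le z+2q(z)\le h-2d+2q(h-2d).\]
Thus $d\le q((h-d)-d)$. The function $v\mapsto v-q((h-d)-v)$ is increasing and vanishes at $s(h-d)$. Together with Lemma \ref{lem:regular}, this yields
\begin{equation}\label{eq:d}
d\le s(h-d),\qquad s(h)\ge s(h-d)-\ell d\ge(1-\ell)d.
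\end{equation}

Parametrize the step as $Y+(\frac12+\tau)\Delta$ for $|\tau|\le\frac12$, and let $\bar\gamma_j=\gamma_j(Y+\Delta/2)$. Fix $j$ with $\Delta_j>0$. The $j$th gap along the step is $\bar\gamma_j+\tau\gamma_j(\Delta)$, which lies in $[0,h]$ by (iii). By (i), $|\gamma_j(\Delta)|\le2d$ and $|\lambda_j(\Delta)|\le2d/j$.

Let $\nu(\tau)$ be the smaller of $h$ and the coordinate $\lambda_j$ at time $\tau$. By convexity, $T_j(\nu;g)$ is non-increasing in $\nu$ for $\nu\ge g$. So Lemma \ref{lem:gradient} gives
\[\frac{\partial\Phi}{\partial S_j}\le T_j\bigl(\nu(\tau);\bar\gamma_j+\tau\gamma_j(\Delta)\bigr)\le\psi(\bar\gamma_j)+\tau\,\gamma_j(\Delta)\,\psi_j'(\nu(\tau)).\]
For $j>m$, the last term integrates to zero. For $j\le m$, we may subtract $\psi'(\nu(0))$ from $\psi'(\nu(\tau))$ without changing the integral. By Lemma \ref{lem:regular}, $\psi'$ is Lipschitz on $[0,h]$ with constant $Cw(h)^2$. The integral of the last term is therefore at most $Cd^2w(h)^2/j$, which is at most $C/j$ by (\ref{eq:d}).

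It remains to sum the main terms. Since $\psi(g)/g$ is non-decreasing, (iii), (\ref{eq:energy}), (ii) and (\ref{eq:d}) give
\[\sum_j\Delta_j\psi(\bar\gamma_j)\le\frac{\psi(h-d)}{h-d}\sum_j\Delta_j\bar\gamma_j\le d\,\psi(h-d)\le d\,w(h-d)\le1.\qedhere\]
\end{proof}

\begin{theorem}\label{thm:upper}
If $\sigma$ is regular, then $R(n,k)\le V_F(n,k)+C$ for all integers $n\ge2$ and $k\ge1$.
\end{theorem}
\begin{proof}
Take any $k$ games, and let $\lambda_j=\lambda_j(Y^k)$. Summing Lemma \ref{lem:step} and using (\ref{eq:helmert}) gives, for a constant $C'$,
\[\frac12\sum_jb_jF_j(\lambda_j)\le k+C'\sum_{j\le m}\frac{Y^k_j}j=k+\frac{C'}2\sum_j\min(j,m)\lambda_j.\]
Define $\Omega_j(y)=\max_{\lambda\ge0}(y\lambda-b_jF_j(\lambda))$. Since $Y_1^k=\frac12\sum_j\lambda_j$, we obtain
\[\theta Y_1^k\le k+\frac12\sum_j\Omega_j\bigl(\theta+C'\min(j,m)\bigr).\]
The functions $\psi_j$ and $\psi$ agree on $[0,\mu_j]$, so $\Omega_j(\theta)=\theta\mu_j-b_jF(\mu_j)$. The derivative $\Omega_j'(y)=\psi_j^{-1}(y/b_j)$ is increasing, concave and zero at $0$. It is therefore at most $(1+C')\mu_j$ for $y\le(1+C')\theta$. Since $m\le\theta$,
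\[\theta Y_1^k\le k+\frac12\sum_j\bigl(\theta\mu_j-b_jF(\mu_j)\bigr)+C\sum_j\min(j,m)\mu_j\le\theta V_F(n,k)+C\theta,\]
where the last step uses Lemma \ref{lem:targets}. Divide by $\theta$.
\end{proof}

For an arbitrary pot function, $1/q$ need not be convex or even finite. We use the same potential with a convex substitute.

\begin{theorem}\label{thm:upper_all}
For every pot function, $R(n,k)\le18\bigl(V_f(n,k)+\min(n,k^{1/3})\bigr)$.
\end{theorem}
\begin{proof}
Write $R=R(n,k)$, $X=V_f(n,k)+\min(n,k^{1/3})$ and $\eta=k/X$. For $1\le j\le n-1$, let
\[a_j=\sup\{z\ge0:q(z)\ge b_j/\eta\},\]
with $a_j=0$ if the set is empty. These numbers are non-increasing, and $b_jf(\mu)\le\eta\mu$ for finite $\mu\in[0,a_j]$. It follows that $\sum_ja_j\le2X$. Otherwise we could pick $\mu_j\le a_j$ with $\frac12\sum_j\mu_j=X$, and these would be feasible for $V_f(n,k)<X$.

Define a concave increasing bijection of $[0,\infty)$ by
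\[\chi(t)=\frac{Rt}2+(2+a_{n-1})\min(1,\eta t)+\sum_{l=1}^{n-2}(a_l-a_{l+1})\min(1,b_lt).\]
Use the convex function $\hat\psi=\eta\chi^{-1}$ for every $\psi_j$ in the definition of $\Phi$.

We claim that $u\hat\psi(h)\le4$ at every step of Lemma \ref{lem:envelope} with $\Delta\ne0$. Equivalently, $\chi(t)\ge h$ for $t=4/(\eta u)$. Reversing the results of all games negates all ratings, so every rating lies in $[-R,R]$. If $\eta u\le1$, then $\chi(t)\ge2R\ge h$. Otherwise let $i\le n-1$ be the largest index with $b_i\le\eta u$. Since $q(z)\ge u$, we have $z\le a_i$. Also $\eta t\ge1$, and if $i\le n-2$ then $b_it>4b_i/b_{i+1}>1$. Hence $\chi(t)\ge2+a_i\ge h$, proving the claim.

Along such a step, Lemma \ref{lem:gradient} and (iii) give $\partial\Phi/\partial S_j\le\gamma_j\hat\psi(h)/h$ whenever $\Delta_j>0$. By (\ref{eq:energy}) and (ii), $\Phi$ increases by at most $d\hat\psi(h)\le4$. So $\Phi(Y^k)\le4k$. The function $\eta\lambda-b_jF_j(\lambda)$ is maximized at $\lambda=\chi(1/b_j)$, so it never exceeds $\eta\chi(1/b_j)$. Applying this to an optimal strategy gives
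\begin{equation}\label{eq:self}
R\le\frac{4k}\eta+\frac12\sum_j\chi(1/b_j).
\end{equation}
We have $\sum_j\min(1,b_l/b_j)\le2l$. We also have $\sum_j\min(1,\eta/b_j)\le\min(n,3\sqrt\eta)\le3X$, because either $X\ge n$, or $X\ge k^{1/3}$ and so $\sqrt\eta\le X$. Therefore
\[\sum_j\chi(1/b_j)\le R+6X+(n-1)a_{n-1}+2\sum_{l=1}^{n-2}l(a_l-a_{l+1})\le R+6X+2\sum_ja_j\le R+10X.\]
Now (\ref{eq:self}) gives $R\le9X+R/2$.
\end{proof}

\section{Particular pot functions}\label{sec:examples}

\begin{lemma}\label{lem:table}
The pot functions in Table \ref{tab:regular} are regular in the stated ranges.
\end{lemma}
\begin{proof}
All three are twice continuously differentiable with positive derivative. Their maximal slopes are $c/4$, $c/\sqrt{2\pi}$ and $c/2$, which gives (R1). With $\sigma$ and its derivatives evaluated at $t=s(g)-g$, differentiation gives
\[w'=\frac{\sigma'}{(1-\sigma')\sigma^2},\qquad\frac{w''}{w'}=\frac{2(\sigma')^2(1-\sigma')-\sigma\sigma''}{\sigma\sigma'(1-\sigma')^2}.\]
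The logistic and Gaussian distribution functions are log-concave, so $\sigma\sigma''\le(\sigma')^2$ and (R2) follows. In the algebraic family, $\sigma''(t)\le0$ for $t\ge0$. For $t=-v/c<0$, concavity of the $\rho$th root gives
\[\frac{\sigma\sigma''}{(\sigma')^2}=(\rho+1)v^{\rho-1}\bigl((1+v^\rho)^{1/\rho}-v\bigr)\le1+\frac1\rho\le2-c\le2(1-\sigma').\]
So (R2) holds here too. In each family, $\sigma'/\sigma$ and $|\sigma''|/\sigma'$ are $O(|t|^p)$ as $t\to-\infty$, and $|t|^p\sigma(t)$ is integrable at $-\infty$. This gives (R3).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:logistic}]
By Theorem \ref{thm:main}(a) and Lemma \ref{lem:table}, it suffices to estimate $V_F$. Put $G(y)=\int_0^1\psi^{-1}(vy)\wrt v$. Then $\max_{\lambda\ge0}(\theta\lambda-b_jF(\lambda))=\theta G(\theta/b_j)$ for every $\theta>0$, so
\begin{equation}\label{eq:min}
V_F(n,k)=\min_{\theta>0}\left(\frac k\theta+\frac12\sum_jG(\theta/b_j)\right),
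\end{equation}
with the minimum attained at $\theta(n,k)$. Let $y_*=w(g_*)>1$. Solving the equation that defines $s$ gives
\[\psi^{-1}(y)=\begin{cases}My&y\le y_*,\\ \frac1c\log(y-1)+\frac1y&y\ge y_*.\end{cases}\]
Hence $G(y)=My/2$ for $y\le y_*$, the functions $yG'(y)$ and $y^2G''(y)$ are bounded, and
\begin{equation}\label{eq:G}
G(y)=\frac{\log y-1}c+O\left(\frac{\log(2+y)}y\right).
\end{equation}

\textbf{Case $n\le k^{1/3}$.} For the logistic function, $F\le C\psi$, so $k\le Cn\theta(n,k)$. We may thus restrict (\ref{eq:min}) to $\theta\ge k/(Cn)$, with $C$ as large as we like. In this range, the errors from (\ref{eq:G}) add up to $O(\frac{n^4}k\log\frac{2k}{n^3})$. The remaining expression is minimized at $\theta=2ck/(n-1)$. Since $\prod_jb_j=n!\,(n-1)!/2^{n-1}$, its value there is
\[\frac{n-1}{2c}\log\frac{4ck}{n-1}-\frac1{2c}\log\bigl(n!\,(n-1)!\bigr).\]
Stirling's formula gives $\log(n!\,(n-1)!)=2n\log n-2n+O(1)$, which proves (a).

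\textbf{Case $n\ge k^{1/2}$.} We may assume $k$ is large and $n$ is finite, as the estimates are uniform in $n$. Put $a=\sqrt{2\theta}$ and $\Gamma(t)=G(t^{-2})$, so that $G(\theta/b_j)=\Gamma(\sqrt{j(j+1)}/a)$. Integrating over level sets gives $\int_0^\infty\psi^{-1}(v/t^2)\wrt t=I\sqrt v$. Hence $\int_0^\infty\Gamma=2I/3<\infty$.

As $\Gamma$ decreases, the expression in (\ref{eq:min}) is at most $2k/a^2+Ia/3$, so its minimum is $O(k^{1/3})$. It is also at least $2k/a^2+\frac12G(1)(\min(n,a)-2)$. We may therefore restrict to $a=\Theta(k^{1/3})$.

The first two derivatives of $x\mapsto\Gamma(x/a)$ are $O(1/x)$ and $O(1/x^2)$, uniformly in $a$. Also $\sqrt{j(j+1)}=j+\frac12+O(1/j)$. So the midpoint rule on $[j,j+1]$ has error $O(1/j^2)$, and
\[\sum_jG(\theta/b_j)=\int_1^n\Gamma(x/a)\wrt x+O(1)=\frac{2Ia}3-\frac{Ma^2}{2n}-\frac{2\log a}c+O(1).\]
Here we evaluated the integral over $[n,\infty)$ using $G(y)=My/2$, and the integral over $[0,1]$ using (\ref{eq:G}). We are left to minimize
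\[\frac{2k}{a^2}+\frac{Ia}3-\frac{Ma^2}{4n}-\frac{\log k}{3c}+O(1).\]
The sum of the first two terms is smallest at $a_0=(12k/I)^{1/3}$, where it equals $(3I^2k/2)^{1/3}$. On our range its second derivative is $\Theta(k^{-1/3})$, while the third term has derivative $O(k^{1/3}/n)$. Evaluating at $a_0$ therefore overestimates the minimum by $O(1+k/n^2)=O(1)$. This proves (b). The last assertion follows from (b) and the monotonicity of $R$ in $n$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:tails}]
By Theorem \ref{thm:main}(b), it suffices to study $\sup_nV_f(n,k)$. Describe the targets by the non-increasing integer-valued function $i(\lambda)$. The objective in (\ref{eq:V}) becomes $\frac12\int i$, and the constraint becomes $\int i(i+1)(i+2)/q\le12k$, with both integrals taken over the set where $i>0$. H\"older's inequality gives
\[\int i\le(12k)^{1/3}\left(\int_0^\infty\sqrt q\right)^{2/3},\]
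which proves the first claim. If the integral diverges, fix a large $T$ and put $J=\int_0^T\sqrt q$. Take $i=\lfloor(2k/J)^{1/3}\sqrt q\rfloor$ on $[0,T)$ and $i=0$ afterwards. This is feasible because $i(i+1)(i+2)\le6i^3$, and it has $\int i\ge(2k)^{1/3}J^{2/3}-T$. Let $k\to\infty$ and then $T\to\infty$.
\end{proof}

\section{Discussion}\label{sec:dis}

\subsection{Remaining questions}

The additive constant in Theorem \ref{thm:main}(a) depends on $\sigma$, and we have not tried to make it small. In which ranges of $n$ does $R(n,k)-V_F(n,k)$ converge as $k\to\infty$?

The uniform and Cauchy pot functions, and the logistic function with $c\ge2$, are not regular. For them we determine $R(n,k)$ only up to an absolute factor. The slope condition (R1) ensures that a larger lead before a win gives a larger lead after it, and both of our sharp bounds use this. Without it, deliberately losing a game might help, a possibility Shah already raised for two players. What should replace $F$ in that case?

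We have assumed equal initial ratings throughout. We have also not addressed Shah's variant in which the budget is a number of parallel rounds.

\subsection{Connection to maximum overhang}

Shah pointed out that rigged games resemble the moves in the mass movement problem of \cite{overhang}, with upsets as the main obstacle to a reduction. Lemma \ref{lem:envelope} deals with upsets for every pot function, since each of its steps spreads ratings within a single interval and preserves their mean. Our potential, however, relies on the players being indivisible: the index $j$ in (\ref{eq:V}) counts the players above a gap. In the mass movement problem, one move may carry an arbitrarily large mass. It would be interesting to know whether some analogue of $\Phi$ determines the maximum overhang up to an additive constant.

\end{document}
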